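\documentclass[onecolumn,notitlepage,11pt,tightenlines,nofootinbib]{revtex4-1}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Exp}{E}

\begin{document}

\title{\Large Entangled Codewords Can Change the Dispersion\\ of a Weakly Additive Quantum Channel}
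\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tomamichel and Tan showed that product codewords on a quantum channel obey a second-order approximation whose dispersion is an information variance of the ensembles attaining the Holevo capacity. The same formula has since been proved for entangled codewords on many channels with additive Holevo capacity. We show that additivity on tensor powers does not imply the formula, even if the variance is regularized. For any $0\le V_-\le v\le V_+$ with $v>0$ we construct a finite-dimensional channel such that, for every $k$, its $k$-th tensor power has Holevo capacity $k\chi$ and all optimal ensembles of that power have information variance $kv$. Its dispersion is nevertheless $V_-$ for error probabilities below one half and $V_+$ above. The discrepancy comes from a parity constraint on entangled inputs, which excludes them from every optimal ensemble but costs a code only a bounded number of bits. The construction is probabilistic, and the channels are not additive with every partner channel.
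\end{abstract}

\maketitle

\section{Introduction}

Let $M^*(\cW^n,\eps)$ be the largest number of classical messages that can be sent through $n$ uses of a quantum channel $\cW$ with average error at most $\eps$. By the theorem of Holevo~\cite{holevo} and Schumacher--Westmoreland~\cite{sw}, the classical capacity is $\lim_n\frac1n\chi(\cW^n)$, where $\chi$ is the Holevo capacity. Hastings~\cite{hastings} showed that the limit is needed in general. We call $\cW$ \emph{weakly additive} if $\chi(\cW^n)=n\chi(\cW)$ for all $n$, and \emph{strongly additive} if $\chi(\cW\otimes\cM)=\chi(\cW)+\chi(\cM)$ for all channels $\cM$. The weakly additive channels are exactly those on which entangled codewords do not improve the rate.

Tomamichel and Tan~\cite{tt} extended Strassen's second-order approximation~\cite{strassen,ppv,hayashi} to quantum channels. For image-additive channels they proved that
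\begin{align}
 \log M^*(\cW^n,\eps)=n\chi(\cW)+\sqrt{n\,v_\eps(\cW)}\,\Phi^{-1}(\eps)+o(\sqrt n), \label{eq:tt}
\end{align}
where $\Phi$ is the standard normal distribution function. The coefficient $v_\eps(\cW)$ is the smallest (for $\eps\le\frac12$) or largest (for $\eps>\frac12$) information variance of an ensemble attaining $\chi(\cW)$. They obtained the same expansion for every channel when codewords are separable, and asked whether it holds without this restriction for entanglement-breaking and Hadamard channels.

Song and Fang~\cite{sf} recently answered that question affirmatively. They derive~\eqref{eq:tt} from a condition that is strictly stronger than strong additivity and that also covers all qubit channels. The expansion is further known for depolarizing channels~\cite{swtf} and for channels with sufficiently low noise~\cite{zf}. In all of these cases entanglement is useless at first order and remains so at second order. This leads to the general question, noted in~\cite{sf}: if entangled codewords do not increase the capacity of a channel, can they change its dispersion?

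We show that they can. One might then hope to repair~\eqref{eq:tt} in the way that the capacity formula is repaired, by using the optimal ensembles of $\cW^k$ for large $k$. We show that this fails too.

\subsection{Main Contributions}

\begin{enumerate}[itemsep=0mm]
\item We construct weakly additive finite-dimensional channels for which $v_\eps(\cW^k)=kv$ for all $k$ and $\eps$, while the true dispersions below and above $\eps=\frac12$ are any prescribed numbers $V_-\in[0,v]$ and $V_+\ge v$. We determine $\log M^*(\cW^n,\eps)$ for these channels up to $O(\log n)$. This is Theorem~\ref{th:main}.

\item The construction rests on a pair of channels for which the relative entropy between the output and a fixed product state is at most half a bit per use, for all entangled inputs. Bell pairs attain this bound, and no input on an odd number of uses does. This is Proposition~\ref{pr:pair}.

\item We use this parity constraint to hide the Bell pairs from all optimal ensembles of all tensor powers, while keeping them available to codes. This is done in Section~\ref{sec:second}.
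\end{enumerate}

Several ingredients come from earlier work. We rely on the multiplicativity of output norms for conjugate pairs~\cite{conj}, stated as Proposition~\ref{pr:conj}. Testing two related channels on a Bell state goes back to~\cite{hw,hastings}. Exact coincidences between products of Kraus operators are used to lower the resulting entropy in~\cite{zzcw,zf}, and Fang's nonadditive channel~\cite{fang} has an entangled input with the same conditional output spectrum for all pairs of branches. Das~\cite{das} combines a nonadditive channel with classical letters that share its output space, and shows that it can help to let the grouping of channel uses depend on the message. These constructions concern violations of additivity. We need entangled inputs to tie exactly with product inputs at every blocklength, and this is where most of the work lies.

\section{Preliminaries}

All channels act between finite-dimensional systems and logarithms are natural. We write $\cW^n$ for the $n$-fold tensor power, $\|\cdot\|$ for the operator norm or the Euclidean norm, and $\|\cdot\|_p$ for Schatten norms. A bar denotes complex conjugation in a fixed basis. Probability distributions are identified with diagonal states.

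\subsection{Codes for Quantum Channels}

A code of size $M$ for $\cW^n$ consists of arbitrary input states $\rho_1,\dots,\rho_M$ and a measurement $\{T_i\}_{i=1}^M$ on the output. Its average error is $1-\frac1M\sum_i\tr(\cW^n(\rho_i)T_i)$. There is no feedback or shared entanglement.

We use the random coding bound of Hayashi and Nagaoka~\cite{hn}. Let $\omega_x$ be a random channel output with mean $\omega$, let $0\le T_x\le\id$, and let $c>0$. Then there is a code of size $M$ with average error at most
\begin{align}
 (1+c)\Exp\tr\big(\omega_x(\id-T_x)\big)+(2+c+c^{-1})\,M\Exp\tr(\omega T_x). \label{eq:hn}
\end{align}

\subsection{Information Quantities}

For states $\rho$ and $\sigma>0$ we put
\begin{align}
 D(\rho\|\sigma)&:=\tr\rho(\log\rho-\log\sigma),\qquad
 Q(\rho\|\sigma):=\big\|\sigma^{-1/4}\rho\,\sigma^{-1/4}\big\|_2^2,\\
 V(\rho\|\sigma)&:=\big\|\big(\log\rho-\log\sigma-D(\rho\|\sigma)\big)\sqrt\rho\big\|_2^2 .
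\end{align}
The quantities $D$, $\log Q$ and $V$ are additive on tensor products, and $D$ is strictly convex in $\rho$.

\begin{lemma}\label{lm:Q}
The following hold.
\begin{enumerate}[itemsep=0mm]
\item $D(\rho\|\sigma)\le\log Q(\rho\|\sigma)$. If equality holds, then $\rho=e^{D(\rho\|\sigma)}\sigma\Pi$ for a projector $\Pi$ that commutes with $\sigma$.
\item $(\tr\rho T)^2\le Q(\rho\|\sigma)\tr\sigma T$ whenever $0\le T\le\id$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sandwiched R\'enyi divergence is nondecreasing in its order and equals $D$ at order one and $\log Q$ at order two~\cite{mdsft,wwy}. Its derivative at order one is $V/2$~\cite{lt}. Equality therefore forces $V(\rho\|\sigma)=0$. Then every eigenvector of $\rho$ with eigenvalue $\lambda>0$ is an eigenvector of $\sigma$ with eigenvalue $\lambda e^{-D(\rho\|\sigma)}$, which proves Part~1. Part~2 follows from the Cauchy--Schwarz inequality and $\|\sigma^{1/4}T\sigma^{1/4}\|_2^2\le\tr\sigma T$.
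\end{proof}

An \emph{ensemble} for $\cW$ is a probability measure $\bbP$ on the set of outputs of $\cW$. Write $\rho^{(\bbP)}$ for its mean. Its Holevo information and information variance are
\begin{align}
 I(\bbP):=\int \mathrm d\bbP(\rho)\,D(\rho\|\rho^{(\bbP)}),\qquad
 V(\bbP):=\int \mathrm d\bbP(\rho)\,V(\rho\|\rho^{(\bbP)}).
\end{align}
The Holevo capacity is $\chi(\cW):=\max_\bbP I(\bbP)$, and the maximizers are called \emph{optimal}. The minimal and maximal peripheral information variances of~\cite{tt} are the extreme values $v_{\min}(\cW)$ and $v_{\max}(\cW)$ of $V(\bbP)$ over optimal ensembles. For every $\sigma>0$,
\begin{align}
 I(\bbP)=\int \mathrm d\bbP(\rho)\,D(\rho\|\sigma)-D(\rho^{(\bbP)}\|\sigma). \label{eq:golden}
\end{align}

Finally, for a completely positive map $\cK$, let $\bar\cK$ be the map with conjugated Kraus operators. For a state $\rho$, let $|\sqrt\rho\rangle:=\sum_i\sqrt\rho|i\rangle\otimes|i\rangle$.

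\begin{proposition}\label{pr:conj}
Let $r:=\max_\rho\big\|(\cK\otimes\bar\cK)(\proj{\sqrt\rho})\big\|_2^2$. If $\cK_1,\dots,\cK_n\in\{\cK,\bar\cK\}$, then every input state $\rho$ satisfies $\|(\cK_1\otimes\dots\otimes\cK_n)(\rho)\|_2^2\le r^{n/2}$.
\end{proposition}

This is a form of the order-two case of the multiplicativity theorem in~\cite{conj}, and we claim no novelty for it. Appendix~\ref{app:conj} proves it as stated here.

\section{Main Results}

\subsection{Second-Order Approximation for a Family of Weakly Additive Channels}

\begin{theorem}\label{th:main}
Let $0\le V_-\le v\le V_+$ with $v>0$, and put $\chi:=\log(2+2\sqrt2)$. There is a finite-dimensional quantum channel $\cW$ with the following properties.
\begin{enumerate}[itemsep=0mm]
\item For every $k\ge1$,
\begin{align}
 \chi(\cW^k)=k\chi\qquad\text{and}\qquad v_{\min}(\cW^k)=v_{\max}(\cW^k)=kv .
\end{align}
Every optimal ensemble for $\cW^k$ is supported on mutually commuting product states.
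\item For every $\eps\in(0,1)$,
\begin{align}
 \log M^*(\cW^n,\eps)=n\chi+\sqrt{nV_\eps}\,\Phi^{-1}(\eps)+O(\log n),\qquad
 V_\eps:=\begin{cases}V_-&\text{if }\eps\le\frac12,\\ V_+&\text{if }\eps>\frac12.\end{cases}
\end{align}
\end{enumerate}
\end{theorem}

For $n$ divisible by $k$, let $M_k^*(\cW^n,\eps)$ be the largest size of a code whose codewords are separable across the $n/k$ consecutive blocks of $k$ uses. Applying the expansion~\eqref{eq:tt} for separable codewords~\cite[Cor.~7]{tt} to $\cW^k$ gives the following.

\begin{corollary}
For the channel of Theorem~\ref{th:main}, every fixed $k$ and every $\eps\in(0,1)$,
\begin{align}
 \log M^*(\cW^n,\eps)-\log M_k^*(\cW^n,\eps)=\big|\sqrt{V_\eps}-\sqrt v\big|\,\big|\Phi^{-1}(\eps)\big|\sqrt n+o(\sqrt n).
\end{align}
\end{corollary}

\begin{remark}
For $V_-=0$ and $\eps<\frac12$, entangled codewords remove the loss of order $\sqrt n$ altogether, however large $v$ is. Entanglement within fixed blocks of bounded length does not reduce its coefficient at all. Our codes use only Bell pairs, but their positions depend on the message.
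\end{remark}

\begin{remark}
Feedback on a classical channel also preserves the capacity and can improve the second-order term. The known mechanism~\cite{wsa} requires $v_{\min}<v_{\max}$. Here the two are equal for every tensor power.
\end{remark}

\subsection{Construction of the Channel}

The quantum part of $\cW$ is supplied by the next result.

\begin{proposition}\label{pr:pair}
There are channels $\cN_0,\cN_1$ from $A$ to $B$ and a diagonal state $\tau>0$ on $B$ with the following properties. Let $\rho$ be any output of any product $\cN_{t_1}\otimes\dots\otimes\cN_{t_n}$ with $t_i\in\{0,1\}$.
\begin{enumerate}[itemsep=0mm]
\item The diagonal part of $\rho$ is $\tau^{\otimes n}$.
\item $Q(\rho\|\tau^{\otimes n})\le2^{n/2}$.
\item If $D(\rho\|\tau^{\otimes n})=\frac n2\log2$, then $n$ is even.
\item The standard maximally entangled state $\Omega$ on $A\otimes A$ satisfies $(\cN_0\otimes\cN_1)(\Omega)=2\tau^{\otimes2}\Pi$, where $\Pi$ is a projector that commutes with $\tau^{\otimes2}$.
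\end{enumerate}
\end{proposition}

The variances are set by a classical register. Let $U$ be the uniform distribution on $\bbZ_L$.

\begin{lemma}\label{lm:dist}
Let $a,b>0$. For all sufficiently large $L$ there is a distribution $P$ on $\bbZ_L$ with $D(P\|U)=a$ and $V(P\|U)=b$.
\end{lemma}

The proof is in Appendix~\ref{app:dist}. We fix an even $L$ and distributions with
\begin{align}
 D(P_0\|U)=\chi,\quad V(P_0\|U)=v,\qquad D(P_\pm\|U)=\log2,\quad V(P_\pm\|U)=V_\pm .
\end{align}
If $V_-=0$, we take $P_-$ uniform on half of $\bbZ_L$. Let $P^y$ denote $P$ shifted by $y\in\bbZ_L$, and put
\begin{align}
 p_0:=\sqrt2-1,\qquad p_1:=\sqrt2\,p_0=1-p_0,\qquad \zeta:=p_0\proj0+p_1\proj1 .
\end{align}
Note that $\chi=\log(2/p_0)$.

The input of $\cW$ consists of the system $A$ and a label register, which the channel first measures. The output consists of $B$, a register $Y$ with alphabet $\bbZ_L$, and a bit $Z$. There are three kinds of label. On a state $\rho$ of $A$ they act as follows:
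\begin{align}
\begin{array}{llrl}
 \text{\emph{neutral}}& y: &\rho\mapsto& \tau\otimes P_0^y\otimes\zeta,\\[2pt]
 \text{\emph{plain}}& (\pm,y): &\rho\mapsto& \tau\otimes P_\pm^y\otimes\proj0,\\[2pt]
 \text{\emph{active}}\quad& (\pm,y,t,\Theta):\quad &\rho\mapsto& \Theta\cN_t(\rho)\Theta\otimes P_\pm^y\otimes\proj1 .
\end{array}\label{eq:W}
\end{align}
Here $y\in\bbZ_L$, $t\in\{0,1\}$, and $\Theta$ is a diagonal matrix with entries $\pm1$. The mean of the optimal ensembles will be
\begin{align}
 \sigma:=\tau\otimes U\otimes\zeta .
\end{align}

\paragraph*{Summary of the Proof:}
Neutral letters, plain letters and Bell pairs of active letters all have relative entropy $\chi$ per use with respect to $\sigma$, and no input has more. An optimal ensemble for $\cW^k$ must have mean exactly $\sigma^{\otimes k}$. Its active letters come in even numbers, so any use of plain or active letters leaves a correlation in the bits $Z$ that cannot cancel. Optimal ensembles therefore use only neutral letters, whose variance is $v$. A random code only needs its mean output to be at most a constant times $\sigma^{\otimes n}$. It can afford the parity constraint and use only plain and active letters, whose variance is $V_-$ or $V_+$.

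\begin{remark}
The channel $\cW$ is not strongly additive. Let $\cM$ be $\cN_1$ followed by a conjugation with $\Theta$ chosen by the sender. It has an optimal ensemble with mean $\tau$, and $\chi(\cM)<\frac12\log2$ by Parts 1--3 of Proposition~\ref{pr:pair}. If $\chi$ were additive on $\cW\otimes\cM$, all outputs would have relative entropy at most $\chi+\chi(\cM)$ with respect to $\sigma\otimes\tau$~\cite[Thm.~2]{tt}. But a Bell pair gives $\chi+\frac12\log2$. Whether strong additivity implies~\eqref{eq:tt} is not decided here.
\end{remark}

\section{Proofs: The Pair of Channels}

This section proves Proposition~\ref{pr:pair}, using one estimate that is established in Appendix~\ref{app:hide}.

\subsection{Unitaries with Prescribed Commutation Phases}\label{sec:unitaries}

Fix an integer $m$ and an even integer $N$. Let $I$ be a disjoint union of \emph{classes} $I_1,\dots,I_m$ of sizes $N_\ell:=N^{20^\ell}$. Split each class into sets of size two, called \emph{cells}, and write $[i]$ for the cell containing $i$. Define
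\begin{align}
 G:=\bbZ_2^{I}\oplus\bbZ_3^{\{\text{cells}\}},\qquad s_i:=(e_i,e_{[i]})\in G,\qquad \mu_i:=\frac1{mN_\ell}\quad(i\in I_\ell).
\end{align}
These elements have the following property:
\begin{align}
 \text{each sum $s_i+s_j$ arises from exactly two ordered pairs $(i,j)$.} \label{eq:two}
\end{align}
For $i\ne j$, the binary part of the sum determines $\{i,j\}$. For $i=j$, the binary part vanishes and the ternary part determines the cell. In both cases the two pairs have the same weight $\mu_i\mu_j$.

We take Hermitian unitaries $\gamma_i$ for $i\in I$, and unitaries $z_p$ with $z_p^3=\id$ for each cell $p$. Every $\gamma_i$ commutes with every $z_p$. Within a class, distinct $\gamma_i$ anticommute and the $z_p$ commute. Across classes, the $\gamma_i$ commute up to signs and the $z_p$ up to cube roots of unity, which we are free to choose.

To realize these relations, order the standard generators of $G$. Let $\beta$ be the bicharacter for which $\beta(e,e')$ is the prescribed commutation phase if $e>e'$, and $1$ otherwise. On $A:=\mathbb C^G$ put $u_g|h\rangle:=\beta(g,h)|g+h\rangle$. Then
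\begin{align}
 u_gu_h=\beta(g,h)u_{g+h},\qquad u_gu_h=\omega(g,h)u_hu_g,\qquad \tr u_g=0\quad(g\ne0),
\end{align}
where $\omega(g,h):=\beta(g,h)/\beta(h,g)$. We set $\gamma_i:=u_{(e_i,0)}$ and $z_p:=u_{(0,e_p)}$.

Define two even, nonnegative functions on $G$ by
\begin{align}
 w(g):=\sum_{s_i-s_j=g}\sqrt{\mu_i\mu_j},\qquad w_2(g):=\sum_hw(h)w(g-h).
\end{align}
Property~\eqref{eq:two} gives $w_2(0)=\sum_gw(g)^2=2\sum_{i,j}\mu_i\mu_j=2$.

\begin{lemma}\label{lm:hide}
For every $\eta>0$ one can choose $m$, $N$ and the phases across classes so that
\begin{enumerate}[itemsep=0mm]
\item $\big|\sum_i\mu_i\,\omega(s_i,g)\big|\le\frac12$ for every $g\ne0$ with $w_2(g)>0$;
\item $\sum_{g\ne0}w_2(g)\,|\tr\rho u_g|^2\le\eta$ for every state $\rho$ on $A$.
\end{enumerate}
\end{lemma}

We fix such a choice with $\eta=1/72$. Let $B:=\mathbb C^I$ and $\tau:=\sum_i\mu_i\proj i$, and define
\begin{align}
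 \cN_0(\rho):=\sum_{i,j}\sqrt{\mu_i\mu_j}\,\tr\big(u_{s_i}\rho\,u_{s_j}^\dagger\big)\,|i\rangle\!\langle j| .
\end{align}
The channel $\cN_1$ is defined in the same way with the transposes $u_{s_i}^T$. Both are complements of random unitary channels, and Part~1 of Proposition~\ref{pr:pair} is immediate.

\subsection{The Bell Input}

The output $(\cN_0\otimes\cN_1)(\Omega)$ is, up to transposition, the Gram matrix of the vectors
\begin{align}
 \sqrt{\mu_i\mu_j}\,(u_{s_i}\otimes u_{s_j}^T)|\Omega\rangle=\sqrt{\mu_i\mu_j}\,(u_{s_i}u_{s_j}\otimes\id)|\Omega\rangle .
\end{align}
Two of them agree up to a phase if their sums $s_i+s_j$ agree, and are orthogonal otherwise. By~\eqref{eq:two}, the output is a direct sum of $2\times2$ blocks of rank one with eigenvalue $2\mu_i\mu_j$. On such a block $\tau^{\otimes2}$ is the scalar $\mu_i\mu_j$. This proves Part~4.

\subsection{The Bound for All Inputs}

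Let $\cK(\rho):=\tau^{-1/4}\cN_0(\rho)\tau^{-1/4}$. If $\rho$ is the output of $\cN_{t_1}\otimes\dots\otimes\cN_{t_n}$ on an input $\varrho$, summing the squared moduli of the matrix entries gives
\begin{align}
 Q(\rho\|\tau^{\otimes n})=\sum_{g_1,\dots,g_n}w(g_1)\cdots w(g_n)\,\big|\tr\varrho\,(u_{g_1}^{(t_1)}\otimes\dots\otimes u_{g_n}^{(t_n)})\big|^2,
\end{align}
where $u^{(0)}:=u$ and $u^{(1)}:=\bar u$. This is also the squared $2$-norm of the output of the product with $\cK$ in place of $\cN_0$ and $\bar\cK$ in place of $\cN_1$. By Proposition~\ref{pr:conj}, Part~2 reduces to the following lemma.

\begin{lemma}
For every state $\rho$ on $A$, with $X:=\sqrt\rho$,
\begin{align}
 \sum_{g,h}w(g)w(h)\,\big|\tr(u_g^\dagger Xu_hX)\big|^2\le2 . \label{eq:twoletter}
\end{align}
\end{lemma}

\begin{proof}
Consider the matrices
\begin{align}
 K_{gh}:=\sqrt{w(g)w(h)}\,\tr(u_g^\dagger Xu_hX),\qquad
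 E_{gh}:=\tfrac12\sqrt{w(g)w(h)}\,\tr\rho(u_g^\dagger u_h+u_hu_g^\dagger).
\end{align}
Every operator $F$ satisfies $0\le\tr(F^\dagger XFX)\le\frac12\tr\rho(F^\dagger F+FF^\dagger)$. Hence $0\le K\le E$, and the left side of~\eqref{eq:twoletter} satisfies $\tr K^2\le\tr KE$. Put
\begin{align}
 x_g:=\tr(u_g^\dagger Xu_gX)\in[0,1],\qquad
 \Delta:=\sum_gw(g)^2(1-x_g),\qquad
 e:=\sum_{g\ne0}w_2(g)|\tr\rho u_g|^2,
\end{align}
and let $y:=\sum_{g\ne h}|K_{gh}|^2$. We have $\sum_{g\ne h}|E_{gh}|^2\le e$, so $\tr K^2\le\tr KE$ implies
\begin{align}
 y\le\sum_gw(g)^2x_g(1-x_g)+\sqrt{ye}\le\sum_gw(g)^2x_g(1-x_g)+\frac y4+e .
\end{align}
Solving for $y$ and using $4x-x^2\le1+2x$, we find
\begin{align}
 \tr K^2\le\sum_gw(g)^2\,\frac{4x_g-x_g^2}3+\frac43e\le2-\frac23\Delta+\frac43e .
\end{align}
It remains to show that $e\le\Delta/2$.

Conjugation by $u_g$ is a unitary representation of $G$ on operators. So there is an orthogonal decomposition $X=\sum_\xi X_\xi$ over the characters $\xi$ of $G$, with $u_gX_\xi u_g^\dagger=\xi(g)X_\xi$. Define $\kappa\ge0$ by
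\begin{align}
 \kappa(\xi)^2:=1-\Big|\sum_i\mu_i\xi(s_i)\Big|^2=\frac12\sum_{i,j}\mu_i\mu_j\,|1-\xi(s_i-s_j)|^2 .
\end{align}
The second expression shows that $\kappa(\xi\xi')\le\kappa(\xi)+\kappa(\xi')$ and $\kappa(\bar\xi)=\kappa(\xi)$. Moreover,
\begin{align}
 \Delta\ge\sum_{i,j}\mu_i\mu_j(1-x_{s_i-s_j})=\sum_\xi\kappa(\xi)^2\|X_\xi\|_2^2 .
\end{align}
Let $X'$ be the sum of the $X_\xi$ with $\kappa(\xi)\le\frac13$. It is Hermitian, and $\|X-X'\|_2^2\le9\Delta$. Thus $\|\rho-X'^2\|_1^2\le36\Delta$.

The operator $X'^2$ contains only characters with $\kappa\le\frac23$. If $g\ne0$ and $w_2(g)>0$, the character $\omega(\cdot,g)$ of $u_g$ has $\kappa\ge\sqrt3/2$ by Part~1 of Lemma~\ref{lm:hide}. Hence $\tr X'^2u_g=0$, and we may replace $\rho$ by $\rho-X'^2$ in the definition of $e$. The spectral decomposition of this operator, the triangle inequality and Part~2 of Lemma~\ref{lm:hide} give $e\le\eta\|\rho-X'^2\|_1^2\le\Delta/2$.
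\end{proof}

\subsection{The Parity Constraint}

Suppose that an output $\rho$ on $n$ uses has $D(\rho\|\tau^{\otimes n})=\frac n2\log2$. By Part~2 and Lemma~\ref{lm:Q}, we have $\rho=2^{n/2}\tau^{\otimes n}\Pi'$ for a projector $\Pi'$. By Part~1,
\begin{align}
 |I|^n=\tr\big((\tau^{\otimes n})^{-1}\rho\big)=2^{n/2}\tr\Pi' .
\end{align}
So $2^{n/2}$ is rational and $n$ is even. This proves Part~3 and completes the proof of Proposition~\ref{pr:pair}.

\section{Proofs: Second-Order Approximation}\label{sec:second}

Call an output of $\cW^n$ \emph{elementary} if it arises from a definite sequence of labels and some state on $A^{\otimes n}$. Since the labels are measured, every output is a mixture of elementary ones. An elementary output has the form $\nu\otimes P$, where $\nu$ is a state on $(BZ)^n$ and $P$ is a product distribution on $Y^n$. Suppose that $j$ of its labels are not neutral, and that $a$ of these are active. The matrices $\Theta$ commute with $\tau$, so Proposition~\ref{pr:pair} gives
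\begin{align}
 Q\big(\nu\big\|(\tau\otimes\zeta)^{\otimes n}\big)\le2^{a/2}p_1^{-a}p_0^{-(j-a)}=p_0^{-j},\qquad
 D(P\|U^{\otimes n})=n\chi+j\log p_0 . \label{eq:elem}
\end{align}

\subsection{Optimal Ensembles of All Tensor Powers}

We prove Part~1 of Theorem~\ref{th:main}. By~\eqref{eq:elem}, Lemma~\ref{lm:Q} and convexity, every output $\rho$ of $\cW^k$ satisfies $D(\rho\|\sigma^{\otimes k})\le k\chi$. Products of neutral letters attain equality, and with uniform shifts their mean is $\sigma^{\otimes k}$. By~\eqref{eq:golden}, we have $\chi(\cW^k)=k\chi$. Moreover, an ensemble is optimal exactly when its mean is $\sigma^{\otimes k}$ and $D(\rho\|\sigma^{\otimes k})=k\chi$ almost surely.

Fix an optimal ensemble. By strict convexity, an output that attains equality is elementary. By Part~3 of Proposition~\ref{pr:pair}, it has an even number of active labels. Let $J(\rho)$ be its set of non-neutral positions, which can be read off from its marginal on $Z^k$.

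Suppose that $J(\rho)\ne\emptyset$ with positive probability. Among the sets that occur with positive probability, choose one, $J$, that is maximal under inclusion. Let $F$ be the observable that acts as $p_1\proj0-p_0\proj1$ on each $Z_i$ with $i\in J$, and as the identity elsewhere. This single-bit observable has mean zero in $\zeta$. Therefore $\tr\rho F=0$ unless $J\subseteq J(\rho)$, and in that case $J(\rho)=J$ almost surely. If $J(\rho)=J$ and $\rho$ has $a$ active labels, then
\begin{align}
 \tr\rho F=(-p_0)^a\,p_1^{|J|-a}>0,
\end{align}
because $a$ is even. The mean of $\tr\rho F$ is thus positive, which contradicts $\tr\sigma^{\otimes k}F=0$.

Hence the ensemble is supported on products of neutral letters. These commute, and each has $V(\rho\|\sigma^{\otimes k})=kv$. \qed

\subsection{Direct Part of Theorem~\ref{th:main}}

We use the Berry--Esseen theorem in the following form. If independent random variables each lie within $b_0$ of their means, and their sum $\Lambda$ has variance $s^2>0$, then
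\begin{align}
 \big|\Pr[\Lambda\le\Exp\Lambda+sx]-\Phi(x)\big|\le b_0/s\qquad\text{for all }x. \label{eq:be}
\end{align}

Let $P:=P_-$ if $\eps\le\frac12$, and $P:=P_+$ otherwise. Draw a codeword as follows. First draw $z\in\{0,1\}^n$ from $\zeta^{\otimes n}$ conditioned on its weight $a$ being even. This event has probability $\frac12(1+(p_0-p_1)^n)>\frac13$. Use plain letters where $z_i=0$ and active letters where $z_i=1$, all with the distribution $P$. Group the active positions into consecutive pairs, and send $\Omega$ through $\cN_0\otimes\cN_1$ on each pair. Choose all shifts $y_i$ and sign matrices $\Theta_i$ independently and uniformly.

Averaging over the signs removes all off-diagonal entries. By Part~1 of Proposition~\ref{pr:pair}, the mean output is therefore at most $3\sigma^{\otimes n}$.

For a codeword $x$ and a threshold $R$, let $T_x$ be the product of three projectors. The first is $\Pi^{\otimes a/2}$ on the active pairs, conjugated by their sign matrices. The second is $\proj z$ on $Z^n$. The third is the indicator of the event $\Lambda>R$, where $\Lambda:=\sum_i\log\big(LP^{y_i}(Y_i)\big)$. The output of $x$ passes the first two with certainty. Since $\tr\tau^{\otimes2}\Pi=\frac12$,
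\begin{align}
 \tr\sigma^{\otimes n}T_x\le2^{-a/2}p_1^ap_0^{n-a}e^{-R}=p_0^ne^{-R}.
\end{align}
Under the output of $x$, the variable $\Lambda$ is a sum of $n$ bounded i.i.d.\ variables with mean $\log2$ and variance $V_\eps$. For large $n$ we can thus choose
\begin{align}
 R=n\log2+\sqrt{nV_\eps}\,\Phi^{-1}(\eps)-O(1)\qquad\text{with}\qquad\Pr[\Lambda\le R]\le\eps-\frac2{\sqrt n}.
\end{align}
This follows from~\eqref{eq:be} if $V_\eps>0$. If $V_\eps=0$, take $R=n\log2-1$.

Apply~\eqref{eq:hn} with $c=n^{-1/2}$ and $M=\lfloor p_0^{-n}e^R/(12n)\rfloor$. The two terms are at most $\eps-n^{-1/2}$ and $n^{-1/2}$. Since $\chi=\log(2/p_0)$, this gives the required lower bound. \qed

\subsection{Converse Part of Theorem~\ref{th:main}}

Let $\nu\otimes P$ be an elementary output with $j$ non-neutral labels. For $y$ drawn from $P$, put
\begin{align}
 \Lambda:=\log\big(L^nP(y)\big)-j\log p_0 .
\end{align}
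This is a sum of independent, uniformly bounded variables. Its mean is $n\chi$ and its variance $s^2$ lies in $[nV_-,nV_+]$.

Let $0\le T\le\id$ and put $T_y:=\langle y|T|y\rangle$. For every $\delta>0$, Lemma~\ref{lm:Q} and~\eqref{eq:elem} give
\begin{align}
 \tr\nu T_y\le\delta+\frac{p_0^{-j}}{4\delta}\tr\big((\tau\otimes\zeta)^{\otimes n}T_y\big).
\end{align}
Use this when $\Lambda\le R$, and use $\tr\nu T_y\le1$ otherwise. Averaging over $y$ yields
\begin{align}
 \tr\big((\nu\otimes P)T\big)\le\Pr[\Lambda>R]+\delta+\frac{e^R}{4\delta}\tr\sigma^{\otimes n}T . \label{eq:test}
\end{align}

Write $x:=\Phi^{-1}(\eps)$. We claim that there is a constant $b$ such that, for all large $n$ and all elementary outputs,
\begin{align}
 \Pr[\Lambda\le n\chi+sx+b]\ge\eps+\frac2{\sqrt n}. \label{eq:quantile}
\end{align}
Let $c>0$ be the minimum of $\Phi'$ on $[x,x+1]$, and choose $b_1$ with $cb_1-b_0\ge2\sqrt{V_+}$. If $s\ge b_1$ and $b\ge b_1$, then~\eqref{eq:be} bounds the probability from below by $\eps+(cb_1-b_0)/s$, which suffices. If $s<b_1$, Chebyshev's inequality bounds it from below by $(1+\eps)/2$ once $b$ is large enough. This proves the claim.

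Set $R:=n\chi+\sqrt{nV_\eps}\,x+b$ and $\delta:=n^{-1/2}$. Since $sx\le\sqrt{nV_\eps}\,x$, the bounds~\eqref{eq:test} and~\eqref{eq:quantile} give
\begin{align}
 \tr\rho T\le1-\eps-\frac1{\sqrt n}+\frac{\sqrt n\,e^R}4\tr\sigma^{\otimes n}T
\end{align}
for every elementary output $\rho$, and hence for every output. Average this over the messages of a code of size $M$ and error at most $\eps$. The decoding operators sum to the identity, so $n^{-1/2}\le\sqrt n\,e^R/(4M)$. Thus $\log M\le R+\log n$. \qed

\appendix

\section{Proof of Lemma~\ref{lm:hide}}\label{app:hide}

We choose all commutation phases across classes independently and uniformly. Throughout this appendix, $C$ denotes absolute constants, which in particular do not depend on $m$. The symbol $o(1)$ refers to $N\to\infty$ with $m$ fixed, uniformly over all unit vectors involved.

Anticommutation makes the terms of odd degree in the largest class negligible. Terms of degree two can be large, but the random phases allow this for only a few classes at a time. Each class carries weight $1/m$, so the total is small.

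\subsection{Estimates Within One Class}

\begin{lemma}\label{lm:class}
Fix $\ell$, an integer $r\le4$, and $r$ signs. For $\mathbf i\in I_\ell^r$ let $g(\mathbf i):=\pm s_{i_1}\pm\dots\pm s_{i_r}$ with these signs. Then
\begin{align}
 \Big\|\sum_{\mathbf i}c_{\mathbf i}u_{g(\mathbf i)}\Big\|^2\le CN_\ell^{\lfloor r/2\rfloor}\|c\|^2 .
\end{align}
Equivalently, $\sum_{\mathbf i}|\langle\phi|u_{g(\mathbf i)}|\psi\rangle|^2\le CN_\ell^{\lfloor r/2\rfloor}$ for all unit vectors $\phi,\psi$.
\end{lemma}

\begin{proof}
For $J\subseteq I_\ell$, let $\gamma_J$ be the ordered product of the $\gamma_i$ with $i\in J$. Let $K_j$ be the best constant in $\|\sum_{|J|=j}c_J\gamma_J\|\le K_j\|c\|$. We first show that $K_j^2\le CN_\ell^{\lfloor j/2\rfloor}$ for $j\le4$. Bounds of this type are known for Majorana operators; see~\cite{ho}.

Clearly $K_0=1$ and $K_1\le2$. Splitting according to the smallest index gives $K_j\le\sqrt{N_\ell}\,K_{j-1}$. For $j=3$ we may assume, at the cost of a factor two, that $F=\sum c_J\gamma_J$ has real coefficients. Then $\|F\|^2=\|F^2\|$. Disjoint triples anticommute, so $F^2$ has only terms of degree $0$, $2$ and $4$. Each of its coefficients is a sum of boundedly many expressions
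\begin{align}
 \sum_R\pm c_{S\cup R}\,c_{S'\cup R},
\end{align}
where $S,S'$ is a splitting of the index set into two halves. Such an expression is at most $n_Sn_{S'}$ in modulus, where $n_S^2:=\sum_{J\supseteq S}c_J^2$. Since $\sum_Sn_S^2\le8\|c\|^2$, the coefficient vector of $F^2$ has norm at most $C\|c\|^2$. Therefore
\begin{align}
 K_3^2\le C(K_0+K_2+K_4)\le C\sqrt{N_\ell}\,(1+K_3).
\end{align}
This gives $K_3\le C\sqrt{N_\ell}$ and $K_4\le CN_\ell$.

Now restrict to a joint eigenspace of the $z_p$ of class $\ell$. There $u_{g(\mathbf i)}$ is a phase times $\gamma_J$, where $J$ is the set of indices that occur an odd number of times in $\mathbf i$. A set $J$ of size $r-2t$ arises from at most $CN_\ell^t$ tuples. The lemma follows from the Cauchy--Schwarz inequality and the bound on $K_{r-2t}$.
\end{proof}

Let $\Sigma_\ell$ be the set of nonzero elements $\pm s_i\pm s_j$ with $i,j\in I_\ell$. It has at most $4N_\ell^2$ elements. For $c\in\mathbb C^{\Sigma_\ell}$ define
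\begin{align}
 O_\ell(c):=N_\ell^{-1/2}\sum_{g\in\Sigma_\ell}c_gu_g .
\end{align}
The adjoint of $O_\ell(c)$ has the same form, with a coefficient vector of the same norm. For unit vectors $c,c'$,
\begin{align}
 \|O_\ell(c)\|\le C,\qquad \big\|[O_\ell(c),O_\ell(c')]\big\|\le CN_\ell^{-1/2}. \label{eq:O}
\end{align}
The first bound is Lemma~\ref{lm:class}. For the second, restrict again to a joint eigenspace of the $z_p$. There $\sqrt{N_\ell}\,O_\ell(c)$ is a scalar plus $\sum b_{ij}\gamma_i\gamma_j$, where $b$ is antisymmetric and $\|b\|_2\le C$. The commutator of two such expressions is $4\sum[b,b']_{ij}\gamma_i\gamma_j$, whose norm is at most $CK_2$.

\begin{lemma}\label{lm:field}
If $c_1,\dots,c_q$ have Gram matrix $\Gamma$ and $q\le N_\ell^{1/4}$, then
\begin{align}
 \Big\|\sum_aO_\ell(c_a)^\dagger O_\ell(c_a)\Big\|\le C\|\Gamma\| .
\end{align}
\end{lemma}

\begin{proof}
By diagonalizing $\sum_a\proj{c_a}$, we may assume that the $c_a$ are orthonormal. Let $F_1,\dots,F_{2q}$ be the Hermitian real and imaginary parts of the $O_\ell(c_a)$. By~\eqref{eq:O},
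\begin{align}
 \Big\|\sum_ay_aF_a\Big\|\le C\|y\|\quad(y\in\mathbb R^{2q}),\qquad\|[F_a,F_b]\|\le Cq^{-2}. \label{eq:F}
\end{align}
It suffices to bound $\sum_a\|F_a\psi\|^2$ for a unit vector $\psi$. We do so by measuring the $F_a$ jointly and weakly.

Let $\hat x_a$ and $\hat p_a=-\mathrm i\partial_a$ be the position and momentum operators on $L^2(\mathbb R^{2q})$. Let $\varphi$ be the normalized centered product Gaussian with $\|\hat p_a\varphi\|=q^{-1/2}$ and $\|\hat x_a\varphi\|=\sqrt q/2$. Put $W_t:=\exp(\mathrm it\sum_aF_a\hat x_a)$ and $\Psi:=W_1(\psi\otimes\varphi)$. Then
\begin{align}
 W_1^\dagger\hat p_aW_1=\hat p_a+\int_0^1W_t^\dagger F_aW_t\,\mathrm dt .
\end{align}
At each point $x$ and for $t\in[0,1]$, we have $\|W_t^\dagger F_aW_t-F_a\|\le Cq^{-2}\sum_b|x_b|$. It follows that
\begin{align}
 \|(\hat p_a-F_a)\Psi\|\le Cq^{-1/2},\qquad\|F_a\psi\|\le\|F_a\Psi\|+Cq^{-1/2}. \label{eq:weak}
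\end{align}
In the momentum representation,~\eqref{eq:F} gives $\sum_aF_a\hat p_a\le C(\sum_a\hat p_a^2)^{1/2}$. With $\lambda^2:=\sum_a\|F_a\Psi\|^2$, we obtain
\begin{align}
 \lambda^2\le\sum_a\langle\Psi|F_a\hat p_a|\Psi\rangle+C\lambda\le C\Big(\sum_a\|\hat p_a\Psi\|^2\Big)^{1/2}+C\lambda\le C(\lambda+1).
\end{align}
So $\lambda\le C$, and the second bound in~\eqref{eq:weak} completes the proof.
\end{proof}

\subsection{Different Classes Exclude Each Other}

\begin{lemma}\label{lm:exclude}
With probability $1-o(1)$, every unit vector $\psi$ satisfies
\begin{align}
 \sum_{\ell=1}^m\alpha_\ell^2\le C,\qquad\text{where}\quad\alpha_\ell:=\max_{\|c\|=1}\|O_\ell(c)\psi\| .
\end{align}
\end{lemma}

\begin{proof}
Split each $\Sigma_\ell$ into three \emph{types}: elements with zero binary part, elements with zero ternary part, and the rest. Each type is closed under negation. It suffices to treat coefficient vectors supported on one fixed type, and we do so from now on. We will show that
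\begin{align}
 \|O_{\ell'}(c')O_\ell(c)\|=o(1)\qquad\text{for all }\ell<\ell'\text{ and }\|c\|,\|c'\|\le1. \label{eq:exclude}
\end{align}
This implies the lemma. Indeed, with $O_\ell=O_\ell(c_\ell)$, the norm of $\sum_\ell O_\ell^\dagger O_\ell$ equals that of the block matrix $(O_\ell O_{\ell'}^\dagger)_{\ell,\ell'}$, which is then at most $C+o(1)$.

Fix $\ell<\ell'$ and write $k:=N_\ell$ and $K:=N_{\ell'}\ge k^{20}$. An element of $\Sigma_{\ell'}$ \emph{touches} the one or two cells in which it has a nonzero coordinate. For a unit vector $y$ on our type in $\Sigma_\ell$, and $g$ of our type in $\Sigma_{\ell'}$, put $\hat y(g):=\sum_hy_h\,\omega(g,h)$. Note that $|\hat y(g)|\le2k$. We claim that the following holds with probability $1-o(1)$:
\begin{quote}
$(*)$ For every $y$ there are at most $2k^3$ cells such that every $g$ with $|\hat y(g)|>k^{1/4}$ touches one of them.
\end{quote}

Because $g$ and $h$ have the same type, $\hat y(g)$ has the law of $\sum_hy_h\xi(h)$ for a uniformly random character $\xi$. This variable has second moment one. It is a sum of terms that each depend on at most four independent uniform signs or cube roots of unity. By hypercontractivity~\cite[Thm.~10.21]{odonnell}, each of its moments is bounded by a constant depending only on the order. Since $K$ is a fixed power of $k$, Markov's inequality gives
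\begin{align}
 \Pr\big[|\hat y(g)|>k^{1/4}-1\big]\le K^{-3}
\end{align}
for large $N$. These events are independent for elements $g$ that touch disjoint sets of cells. For fixed $y$, the probability that $k^3$ disjoint elements all exceed the threshold is thus at most $(4/K)^{k^3}$.

Take a union bound over a $\frac1{2k}$-net of the unit sphere, of size $e^{O(k^2\log k)}$. Moving to the nearest point of the net changes $\hat y(g)$ by at most one. So with probability $1-o(1)$, no $y$ has $k^3$ disjoint elements with $|\hat y(g)|>k^{1/4}$. The cells touched by a maximal disjoint family then give $(*)$.

We now deduce~\eqref{eq:exclude}. Call a cell \emph{heavy} if the sum of $|c'_g|^2$ over the $g$ touching it exceeds $K^{-1/2}$. There are at most $2\sqrt K$ heavy cells. Consider a sum $\sum b_gu_g$ over elements that all touch one cell $p$. On a joint eigenspace of the $z$ operators of class $\ell'$, it is a scalar plus two terms of the form $\gamma_i\sum_jb_{ij}\gamma_j$ with $i\in p$. Its norm is therefore at most $C\|b\|$. By the Cauchy--Schwarz inequality, the part of $O_{\ell'}(c')$ that touches heavy cells has norm at most $CK^{-1/4}$. We discard this part and assume that no cell is heavy.

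Put $c^h_g:=\omega(g,h)c'_g$. Then
\begin{align}
 O_{\ell'}(c')O_\ell(c)=k^{-1/2}\sum_hc_h\,u_h\,O_{\ell'}(c^h).
\end{align}
There are at most $4k^2\le K^{1/4}$ vectors $c^h$. By $(*)$, their Gram matrix satisfies
\begin{align}
 \|\Gamma\|=\max_{\|y\|=1}\sum_g|c'_g|^2|\hat y(g)|^2\le k^{1/2}+2k^3\cdot K^{-1/2}\cdot4k^2\le2k^{1/2}.
\end{align}
The Cauchy--Schwarz inequality and Lemma~\ref{lm:field} give $\|O_{\ell'}(c')O_\ell(c)\|^2\le C\|\Gamma\|/k=o(1)$.
\end{proof}

\subsection{Putting Everything Together}

\paragraph*{Part 1.}
An element $g\ne0$ with $w_2(g)>0$ involves at most four classes. For $i$ in any other class $I_\ell$, the phases $\omega(s_i,g)$ have mean zero and are independent across cells. By Hoeffding's inequality, their average has modulus at most $N_\ell^{-1/4}$, except with probability $Ce^{-\sqrt{N_\ell}/C}$. The number of such $g$ is polynomial in $N$. So with probability $1-o(1)$, all of them satisfy $|\sum_i\mu_i\omega(s_i,g)|\le4/m+o(1)$.

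\paragraph*{Part 2.}
Assume the conclusion of Lemma~\ref{lm:exclude}. By convexity it suffices to consider a pure state $\psi$. The operators $u_g\otimes\bar u_g$ form a representation of $G$. Measuring them jointly in $\psi\otimes\bar\psi$ gives a random character $\xi$ with
\begin{align}
 \Exp\xi(g)=|\langle\psi|u_g|\psi\rangle|^2\ge0 . \label{eq:pos}
\end{align}
From now on $\Exp$ refers to $\xi$ only. Put $S_0:=0$ and
\begin{align}
 T_\ell:=\frac1{\sqrt{N_\ell}}\sum_{i\in I_\ell}\xi(s_i),\qquad S_\ell:=S_{\ell-1}+\frac{T_\ell}{\sqrt m},\qquad a_\ell:=\Exp|S_\ell|^2,\qquad b_\ell:=\Exp|S_\ell|^4 .
\end{align}
The sum to be bounded is $b_m-w_2(0)=b_m-2$. By~\eqref{eq:pos}, $b_\ell$ is nondecreasing. We expand $a_\ell$ and $b_\ell$ according to the degree in $T_\ell$ and $\bar T_\ell$.

Lemma~\ref{lm:class} gives $\Exp|T_\ell|^4\le C$. Applied with $\phi=u_h^\dagger\psi$, it also shows that the product of any $\xi(h)$ with a monomial of degree one or three in $T_\ell,\bar T_\ell$ has expectation at most $CN_\ell^{-1/2}$. The coefficients of $S_{\ell-1}$ sum to at most $\sqrt{mN_{\ell-1}}$. Hence all terms of odd degree are $o(1)$.

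For the terms of degree two, we claim that
\begin{align}
 0\le\Exp[FR]\le C\alpha_\ell\big(\Exp|F|^2\big)^{1/2}\quad\text{for}\quad F\in\big\{1,|S_{\ell-1}|^2,\bar S_{\ell-1}^2\big\},\ \ R\in\big\{|T_\ell|^2-1,T_\ell^2\big\}. \label{eq:quad}
\end{align}
Write $F=\sum_hF_h\xi(h)$ with $F_h\ge0$. For large $N$ there are at most $N_\ell^{1/4}$ terms. The function $R$ is a combination of the $\xi(g)$ with $g\in\Sigma_\ell$, with coefficients in $[0,2/N_\ell]$. By~\eqref{eq:pos},
\begin{align}
 0\le\Exp[FR]\le2\sum_hF_h\,\frac1{N_\ell}\sum_{g\in\Sigma_\ell}|\langle\psi|u_hu_g|\psi\rangle|^2 .
\end{align}
The expression multiplying $F_h$ is the squared norm of the functional $c\mapsto\langle\psi|u_hO_\ell(c)|\psi\rangle$. Choose an orthonormal basis $c_1,\dots,c_q$ for the span of the vectors representing these functionals, so that $q\le N_\ell^{1/4}$. With $\phi_a:=O_\ell(c_a)\psi$, the right side equals
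\begin{align}
 2\Big\langle\psi\otimes\bar\psi\Big|\sum_hF_h\,u_h\otimes\bar u_h\Big|\sum_a\phi_a\otimes\bar\phi_a\Big\rangle\le2\big(\Exp|F|^2\big)^{1/2}\,\|\Gamma'\|_2,
\end{align}
where $\Gamma'$ is the Gram matrix of the $\phi_a$. We have $\|\Gamma'\|\le\alpha_\ell^2$ by definition, and $\tr\Gamma'\le C$ by Lemma~\ref{lm:field}. This proves~\eqref{eq:quad}.

The terms of degree two in $|S_\ell|^4$ are $\frac1m\big(4|S_{\ell-1}|^2|T_\ell|^2+2\operatorname{Re}\bar S_{\ell-1}^2T_\ell^2\big)$. We conclude that
\begin{align}
 a_\ell&\le a_{\ell-1}+\frac{1+C\alpha_\ell}m+o(1),\\
 b_\ell&\le b_{\ell-1}+\frac{4a_{\ell-1}+C\alpha_\ell\sqrt{b_m}}m+\frac C{m^2}+o(1).
\end{align}
By Lemma~\ref{lm:exclude}, $\sum_\ell\alpha_\ell\le C\sqrt m$. Thus $a_\ell\le\ell/m+C/\sqrt m+o(1)$, and
\begin{align}
 b_m\le2+\frac{C(1+\sqrt{b_m})}{\sqrt m}+o(1).
\end{align}
Choose $m>8$ large in terms of $\eta$, and then $N$ large. Both parts of Lemma~\ref{lm:hide} then hold with positive probability. \qed

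\section{Proof of Proposition~\ref{pr:conj}}\label{app:conj}

The proof combines a reflection argument, as in~\cite{conj}, with the method of conditioning on measured subsystems used by Brand\~ao and Harrow~\cite{bh}.

\begin{lemma}\label{lm:pin}
For every dimension $d$ and $\delta>0$ there is $\theta>0$ such that the following holds for all large $n$. For every unit vector $\psi\in(\mathbb C^d)^{\otimes n}$ there are a set $S$ of $s\ge\theta n$ sites and a unit vector $\phi$ such that the marginal of $\phi$ on $S$ is a product of single-site states and $|\langle\phi|\psi\rangle|^2\ge e^{-\delta s}$.
\end{lemma}

\begin{proof}
Label the sites $A_1,\dots,A_n$ in a uniformly random order. All entropies below are conditioned on this order. Fix an informationally complete rank-one measurement on $\mathbb C^d$ with $d^2$ outcomes. Let $Y_i$ be its outcome on $A_i$, and let $Y^t:=(Y_1,\dots,Y_t)$. The function $h(t):=H(Y_{t+1}|Y^t)$ is nonincreasing and takes values in $[0,2\log d]$.

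Fix a large integer $\ell$ and consider the scales $\ell^{2j}\lfloor n/(4\ell^{2\ell})\rfloor$ for $0\le j\le\ell$. Two consecutive scales $a$ and $b=\ell^2a\le n/4$ satisfy $h(a)-h(b)\le2\log d/\ell$. Put $s:=\ell a$ and $S:=\{b+1,\dots,b+s\}$. Take $i\in S$, and let $R$ be the set of earlier sites of $S$. The chain rule and exchangeability give
\begin{align}
 \sum_{t=a}^{b-1}I(Y_i:A_R|Y^t)=I(Y_{a+1},\dots,Y_b:A_R|Y^a)\le s\log d .
\end{align}
So one summand, with index $t$, is at most $2\log d/\ell$. Then
\begin{align}
 H(Y_i|A_RY^a)\ge H(Y_i|A_RY^t)\ge h(t)-\frac{2\log d}\ell\ge h(a)-\frac{4\log d}\ell,
\end{align}
that is, $I(Y_i:A_R|Y^a)\le4\log d/\ell$. By Pinsker's inequality and linear inversion of the measurement, the conditional state of $A_iA_R$ is on average within trace distance $O_d(\ell^{-1/2})$ of the product of its marginals. The Alicki--Fannes inequality~\cite{af} now gives $I(A_i:A_R|Y^a)\le\delta/2$ if $\ell$ is large in terms of $d$ and $\delta$.

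Let $\psi^y$ be the state of the unmeasured sites given $Y^a=y$. It is pure. Summing over $i\in S$ shows that the mean of $D_y:=D(\psi^y_S\|\bigotimes_{i\in S}\psi^y_i)$ is at most $\delta s/2$. For large $\ell$, also $H(Y^a)\le2s\log d/\ell\le\delta s/2$. Hence some order and some outcome $y$ satisfy $\Pr[y]\,e^{-D_y}\ge e^{-\delta s}$.

The squared fidelity between two states is at least $e^{-D}$, and at least $s$ unmeasured sites lie outside $S$. By Uhlmann's theorem, there is a unit vector $\phi'$ on the unmeasured sites with marginal $\bigotimes_{i\in S}\psi_i^y$ and $|\langle\phi'|\psi^y\rangle|^2\ge e^{-D_y}$. Let $\phi$ be the tensor product of $\phi'$ with the normalized measurement vector of $y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:conj}]
We may assume $\cK\ne0$, and by convexity that inputs are pure. For $\cL=\cK_1\otimes\dots\otimes\cK_n$ put
\begin{align}
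 f(\psi):=\|\cL(\proj\psi)\|_2^2=\langle\psi^{\otimes2}|M_1\otimes\dots\otimes M_n|\psi^{\otimes2}\rangle,
\end{align}
where $M_i$ is the image of the swap operator under $\cK_i^\dagger\otimes\cK_i^\dagger$. It is Hermitian, and conjugating $\cK_i$ transposes it. Let $q_n$ be the maximum of $f$ over all unit vectors and all such $\cL$. This sequence is supermultiplicative and at most $\|M_1\|^n$. So $\lambda:=\sup_nq_n^{1/n}$ is finite and $q_n=\lambda^ne^{-o(n)}$. We must show that $\lambda^2\le r$.

Let $\cL$ and $\psi$ attain $q_n$, and put $F:=\cL^\dagger\cL(\proj\psi)\ge0$. For every unit vector $\phi$, the Cauchy--Schwarz inequality gives $\langle\phi|F|\phi\rangle\le\sqrt{f(\phi)q_n}\le q_n$. Hence $\psi$ is an eigenvector of $F$ with eigenvalue $q_n$, and $F\ge q_n\proj\psi$. It follows that
\begin{align}
 f(\phi)\ge|\langle\phi|\psi\rangle|^4\,q_n . \label{eq:stable}
\end{align}

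Take $S$ and $\phi$ from Lemma~\ref{lm:pin}. View $\phi$ as a matrix $X$ with rows indexed by $S$ and columns by its complement $S'$, and put $Y:=X\otimes X$. Let $M_S$ and $M_{S'}$ be the corresponding products of the $M_i$. Then $f(\phi)=\tr(Y^\dagger M_SYM_{S'}^T)$. Write $Y=|Y^\dagger|^{1/2}W|Y|^{1/2}$ with a partial isometry $W$. The Cauchy--Schwarz inequality gives
\begin{align}
 f(\phi)^2\le\tr\big(M_S|Y^\dagger|M_S|Y^\dagger|\big)\,\tr\big(M_{S'}^T|Y|M_{S'}^T|Y|\big).
\end{align}
The first factor is the value of $f$ for $\cL_S\otimes\bar\cL_S$ at $|\sqrt{\phi_S}\rangle$. It is at most $r^s$, because $\phi_S$ is a product. The second factor is a value of $f$ on $2(n-s)$ sites, so it is at most $\lambda^{2(n-s)}$. With~\eqref{eq:stable}, we get $e^{-4\delta s}q_n^2\le r^s\lambda^{2(n-s)}$. Since $s\ge\theta n$, letting $n\to\infty$ gives $\lambda^2\le re^{4\delta}$. Now let $\delta\to0$.
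\end{proof}

\section{Proof of Lemma~\ref{lm:dist}}\label{app:dist}

For real $x\in[1,L]$, let $U_x$ be the law of the integer part of a uniform variable on $[0,x)$. The function $D(U_x\|U)$ decreases continuously from $\log L$ to $0$. Let $x_0$ be the point where it equals $a$. Then $x_0\sim Le^{-a}$ as $L\to\infty$.

For $x\ge x_0$, consider $t\delta_0+(1-t)U_x$, where $\delta_0$ is the point mass at $0$. Since $0$ is a most likely point of $U_x$, the relative entropy with respect to $U$ increases strictly in $t$, up to $\log L$. So there is a unique $t(x)$ at which it equals $a$, and $t(x)$ is continuous.

At $x=x_0$ we have $t=0$. The distribution is then uniform on its support apart from one lighter atom, so $V(\cdot\|U)=O(1/L)$. At $x=L$ we have $t\sim a/\log L$ and $V(\cdot\|U)\sim a\log L$. For large $L$, the intermediate value theorem gives a point at which the variance equals $b$. \qed

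\end{document}
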